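# Semidefinite Certification of Robustness: A Nearly Exponential Barrier for Every Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified robustness asks for a classifier together with a proof that its predictions survive small perturbations. Many such proofs are semidefinite, including those based on spectral norms, LipSDP and the sum-of-squares hierarchy. When a proof fails, the usual remedies are to redesign the network and to tighten the relaxation. Recent universality theorems show that redesign succeeds if size is unlimited. It has remained open whether a *small* robust network can always be replaced by a small certifiable one. In this paper, we show unconditionally that it cannot, even when both remedies are combined. We give a task in dimension $n$ on which (1) a 1-Lipschitz ReLU network of polynomial size has robust accuracy $1-e^{-\Omega(n)}$ at radius $\Omega(\sqrt n)$; (2) certifying accuracy 51% at any constant fraction of this radius requires size $\exp(\Omega(n/\log^2 n))$, whatever the model; (3) certificates of polynomial size lose a factor $\Omega(n^{1/3}/\log n)$ in the radius. The main tool is a dimension-free approximation theorem: after a little noise, every positive semidefinite matrix-valued function on the cube is extremely close to a low-degree sum of squares.

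## 1 Introduction

Given a classifier and an input, robustness certification seeks a proof that the prediction is constant on a Euclidean ball around the input. Exact verification of ReLU networks is intractable in the worst case [1], so convex relaxations are used. One approach bounds the Lipschitz constant, through the spectral norms of the layers [2] or through a semidefinite program (SDP) [3]. Another solves an SDP or a sum-of-squares (SoS) program for each input [4, 5].

A relaxation may fail on a network that is in fact robust [6]. Such a failure is not conclusive, because we are free to choose the network. Certified training and Lipschitz architectures rely on this freedom, and universality theorems support them [7, 8, 9]. These theorems cover all Lipschitz functions, so the networks they produce can be very large. They leave the following question open.

*If a task is solved by a small robust network, is it solved, with comparable radius, by some model that has a small certificate?*

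A negative answer has to overcome three difficulties. First, it must hold for all replacement models, with arbitrary depth and hidden features. Second, it must hold for semidefinite reasoning, which can be much stronger than linear reasoning. Third, it must survive a large loss in radius and accuracy.

In this paper, we give such an answer. Our contributions are as follows.

- We define semidefinite certificates independently of the architecture. The definition covers spectrally normalized networks, including those whose activations act on eigenvalues, as well as LipSDP and SoS proofs of any degree.
- We construct a task that is robustly solved by a 1-Lipschitz ReLU network of polynomial size.
- We prove that certificates for this task need size $\exp(\Omega(n/\log^2n))$ to beat a constant classifier noticeably. The exponent is optimal up to the factor $\log^2 n$.
- We prove that noise turns any positive semidefinite (PSD) matrix-valued function into a low-degree sum of squares, up to an error that is nearly exponentially small in the degree. The error depends neither on $n$ nor on the size of the matrices.

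## 2 Related Works

### 2.1 Expressiveness of Certifiable Networks

Anil et al. [2] asked whether GroupSort networks with spectral norm constraints approximate all 1-Lipschitz functions. Goujon [8] proves universality for ReLU networks, without controlling width or depth. Murari et al. [9] prove it for several architectures, including GroupSort, with size bounds in terms of the accuracy. Depth bounds for such networks are studied in [10], and limitations of $\ell_\infty$-Lipschitz networks in [11]. For interval analysis, Baader et al. [7] prove universality, and Wang et al. [12] show that constructing the certifiable network is computationally hard. Salman et al. [6] document a barrier for layerwise relaxations of a given network.

Degwekar et al. [13] use error-correcting codes and hardness assumptions to build tasks whose robust classifiers are hard to compute or to learn. We also use codes, but our robust classifier is small and known, and we make no hardness assumption. To our knowledge, no unconditional superpolynomial separation between robust networks and semidefinitely certifiable models has appeared before.

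### 2.2 Lower Bounds for Convex Relaxations

The size of an SDP formulation is governed by the PSD rank of a slack matrix [14, 15]. Hertrich and Loho [16] relate linear formulations to the size of neural networks. Lee, Raghavendra and Steurer [17] bound PSD rank from below by approximating PSD-valued functions with low-degree squares, and we follow this general plan. Their degree is polynomial in the inverse error, and for constant approximation gaps they obtain quasi-polynomial lower bounds. Our degree is nearly logarithmic in the inverse error. Kothari et al. [18] obtain weakly exponential bounds at constant gaps, for linear programs.

Our dual witness is a truncated likelihood ratio, as in pseudo-calibration [19]. Brown-Cohen and Raghavendra [20] used such witnesses against linear programs. Other borrowed tools are credited where they appear.

## 3 Preliminaries

**Robust Classification.** A *model* is any function $h:\mathbb R^n\to\mathbb R$. It predicts "positive" exactly where $h>0$. Data lie in $Q=\{-1,1\}^n$, and $\|\cdot\|$ is the Euclidean norm. We write $B_h=\{y\in Q:h(y)\le0\}$. The letters $c,C$ denote positive constants that may change from line to line.

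**PSD Rank.** For $M:X\times Y\to\mathbb R_{\ge0}$, the PSD rank $\mathrm{rk}(M)$ is the least $r$ such that $M(x,y)=\mathrm{tr}(u(x)v(y))$ for real PSD matrices $u(x),v(y)$ of size $r\times r$. It is subadditive, and it does not increase when $M$ is restricted to a product subset or extended by zero. A product $a(x)b(y)$ of nonnegative functions has PSD rank at most 1. A square $(a(x)-b(y))^2$ has PSD rank at most 2.

**Matrix-Valued Functions on the Cube.** For $\alpha\subseteq[n]$, let $\chi_\alpha(x)=\prod_{i\in\alpha}x_i$. A set $\mathcal A\subseteq Q$ is *$k$-wise uniform* if $\chi_\alpha$ has mean zero on $\mathcal A$ whenever $1\le|\alpha|\le k$.

A function $S$ from $Q$ to complex, possibly rectangular, matrices has an expansion $S=\sum_\alpha\hat S(\alpha)\chi_\alpha$. Its degree is the largest $|\alpha|$ with $\hat S(\alpha)\ne0$. Define
$$\|S\|_p=\big(\mathbb E_x\,\mathrm{tr}\,(S(x)^*S(x))^{p/2}\big)^{1/p},\qquad \|S\|_\infty=\max_x\|S(x)\|_{\rm op}.$$
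Then $\|S^*S\|_2=\|S\|_4^2$ and $\|S^*S'\|_2\le\|S\|_4\|S'\|_4$. If $0\preceq F\preceq F'$ pointwise, then $\|F\|_2\le\|F'\|_2$.

For $z\in\mathbb C$, the noise operator $T_z$ multiplies $\hat S(\alpha)$ by $z^{|\alpha|}$. For $z\in[0,1]$ it averages over independent sign flips, so it preserves positive semidefiniteness and contracts all these norms.

Let $\Sigma_d$ be the convex cone of finite sums of functions $P^*P$ with $\deg P\le d/2$. Its members are PSD-valued and have degree at most $d$. It is preserved by $T_z$ for $z\in[0,1]$. Distances to $\Sigma_d$ are measured in $\|\cdot\|_2$.

## 4 Semidefinite Certificates

**Definition 1.** Let $h$ be a model and $X\subseteq Q$. A *certificate of radius $R$ for $h$ on $X$*, with *size* $r\geq1$ and *weight* $\Gamma\ge1$, is a pair of functions $M_0,M_1$ on $X\times B_h$, each of PSD rank at most $r$, such that $M_1\le\Gamma$ and
$$1+M_0(x,y)+\big(R^2-\|x-y\|^2\big)M_1(x,y)=0 .\tag{1}$$

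Eq. (1) shows that no $y\in B_h$ is within distance $R$ of any $x\in X$. We require it only for Boolean $y$, and we do not require the factors to be efficiently computable. Both choices strengthen the lower bound.

Most methods prove the simpler statement
$$\mathrm{rk}\big(\|x-y\|^2-R^2\big)\le r\quad\text{on }X\times B_h .\tag{2}$$
For $R\ge2$, this gives a certificate of radius $R/2$, size $r+1$ and weight 1: take $M_1=1$ and $M_0=(\|x-y\|^2-R^2)+(\tfrac34R^2-1)$.

### 4.1 Lipschitz Certificates

A 1-Lipschitz model certifies radius $R$ on $X=\{x\in Q:h(x)\ge R\}$. Let
$$D_h(x,y)=\|x-y\|^2-(h(x)-h(y))^2.$$
On $X\times B_h$ we have
$$\|x-y\|^2-R^2=D_h(x,y)+(h(x)^2-R^2)+2h(x)(-h(y))+h(y)^2 .$$
Hence Eq. (2) holds with $r=\mathrm{rk}(D_h)+3$. It remains to bound $\mathrm{rk}(D_h)$.

**Spectrally Normalized Networks.** Consider a network with $s$ hidden neurons, arbitrary biases, and weight matrices of spectral norm at most 1. We allow the neurons of a layer to be grouped isometrically into symmetric matrices $Z$, with positive and negative parts $Z_+$ and $Z_-$. The activation is $\sigma(Z)=Z_++\lambda Z_-$ with $\lambda\in[-1,1]$.

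Blocks of size one give the identity, ReLU, leaky ReLU, the absolute value and, after a rotation, MaxMin. Larger blocks give operations such as projection onto the PSD cone. Since $Z_+Z_-=0$,
$$\|Z-Z'\|_F^2-\|\sigma(Z)-\sigma(Z')\|_F^2=(1-\lambda^2)\|Z_--Z'_-\|_F^2+2(1+\lambda)\,\mathrm{tr}(Z_+Z'_-+Z_-Z'_+).$$
A linear layer $W$ reduces the squared distance between $z$ and $z'$ by $\|(I-W^\top W)^{1/2}(z-z')\|^2$. Summing over the layers gives $\mathrm{rk}(D_h)\le2n+6s$.

**SoS Proofs of a Lipschitz Bound.** Let $z(x)\in\mathbb R^s$ list the input, the intermediate values and the output of any model. Suppose it satisfies some polynomial equations and at most $s$ polynomial inequalities $g_j\ge0$, and put $g_J=\prod_{j\in J}g_j$.

A level-$\ell$ proof writes $D_h$, modulo the equations, as a sum of terms
$$g_I(z(x))\,g_J(z(y))\,p(z(x),z(y))^2,\qquad |I|,\,|J|,\,\deg p\le\ell .$$
Let $m(y)$ be the vector of monomials in $z(y)$ of degree at most $\ell$. For fixed $J$, the sum of these terms is the inner product of $g_J(z(y))m(y)m(y)^\top$ with a PSD matrix that depends on $x$. Hence $\mathrm{rk}(D_h)\le(s+1)^{2\ell}$. For ReLU networks, LipSDP with one multiplier per neuron [3] is a proof of level 1.

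### 4.2 Per-Input Certificates

**SDP Relaxations.** Suppose the negative region is relaxed by a linear matrix inequality of size $r$ that does not depend on $x$. Each $y\in B_h$ has a feasible lift $\xi_y$, and each $x$ has an affine objective $\phi_x$ with $\phi_x(\xi_y)=\|x-y\|^2$. The verifier accepts $x$ if $\phi_x\ge R^2$ on the feasible set.

By the factorization theorem [14, 15, 17], the values of nonnegative affine functions at points of such a set form a matrix of PSD rank at most $r+1$. So Eq. (2) holds on the accepted set, with $r+1$ in place of $r$.

**SoS Refutations.** For each $x$, the verifier may instead give a level-$\ell$ refutation of the model's constraints together with $h(y)\le0$ and $R^2-\|x-y\|^2\ge0$. Count $h(y)\le 0$ among the $g_j$, and collect the terms that contain the ball constraint. This gives Eq. (1) with $r\le(s+1)^{2\ell}$. The coefficients may depend on $x$ arbitrarily, and $\Gamma$ bounds the multiplier of the ball constraint. This is the only one of the four methods for which the weight matters.

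## 5 A Task with a Small Robust Network

We use the following known fact, with $\delta=1/40$. For infinitely many $n$, there is a set $\mathcal A\subseteq Q$ such that:

- $\mathcal A$ is $\delta n$-wise uniform;
- a Boolean circuit $\mathrm{Dec}:Q\to\mathcal A$ of polynomial size returns $a$ whenever its input is within Hamming distance $\delta n$ of $a\in\mathcal A$.

To obtain it, take an algebraic-geometry code over $\mathbb F_{64}$ of length $N$, genus $g\le N/6$ and divisor degree $\lfloor N/2\rfloor$. Such codes exist for infinitely many $N$ [21]. The dual distance is at least $\lfloor N/2\rfloor-2g+2>N/6$, and the basic decoding algorithm [22] corrects $N/6-O(1)$ errors. Write each symbol as six signs, so that $n=6N$, and let the decoder return a fixed codeword when it fails. This way of obtaining binary codes appears in [23].

In our task the two labels are equally likely. Positive examples are uniform on $\mathcal A$, and negative examples are uniform on $Q$.

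**Proposition 1.** *Let $R_0=\delta\sqrt n/4$. There is a ReLU network $f$ of polynomial size that is 1-Lipschitz on $\mathbb R^n$, equals $R_0$ on $\mathcal A$, and equals $-R_0$ on all but an $e^{-\Omega(n)}$ fraction of $Q$.*

Thus $f$ has robust accuracy $1-e^{-\Omega(n)}$ at every radius below $R_0$. The proof is in Appendix C.

## 6 Theoretical Analysis

We first state the approximation theorem and then the bound on certified accuracy.

### 6.1 Analysis of Smoothed PSD Functions

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Let $t\in(0,1]$, let $d\ge1$ be an integer, and let $F$ be a function from $Q$ to PSD matrices of any size. Then*
$$\mathrm{dist}\big(T_{e^{-t}}F,\ \Sigma_d\big)\le\varepsilon(t,d)\,\|F\|_2,\qquad \varepsilon(t,d)=C\,t^{-3/2}\exp\Big(-\frac{c\,t^{3/2}d}{\log^2(2d)}\Big).$$

Truncating the Fourier expansion also approximates $T_{e^{-t}}F$ well. However, the truncation may fail to be PSD on a small set, and that set could contain all of $\mathcal A$. Theorem 1 provides an approximation that is PSD at every point. The proof is in Appendix A.

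### 6.2 Analysis of Certified Accuracy

**Theorem 2.** *Let $\delta\in(0,1)$, $n\ge2$ and $1\le R\le2\sqrt n$, and let $\mathcal A\subseteq Q$ be $\delta n$-wise uniform. Suppose a model $h$ has a certificate of radius $R$, size $r$ and weight $\Gamma$ on $X\subseteq\mathcal A$. Then*
$$\frac12\cdot\frac{|X|}{|\mathcal A|}+\frac12\cdot\frac{|B_h|}{2^n}\ \le\ \frac12+C\,n^3\,r\,\Gamma\exp\Big(-\frac{c\,R^3}{\sqrt n\,\log^2n}\Big),$$
*where $c,C$ depend only on $\delta$.*

The proof is in Appendix B. The left side bounds the certified accuracy from above, since it counts correctly classified negative examples without asking for a certificate. The theorem has three implications for the task of Section 5.

First, certified accuracy 51% at radius $\Omega(R_0)$ requires $r\Gamma\ge\exp(\Omega(n/\log^2n))$. Every nonnegative function on $X\times B_h$ has PSD rank at most $2^n$, so the exponent is optimal up to $\log^2n$.

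Second, if $r$ and $\Gamma$ are polynomial, this accuracy can be certified only for $R=O(n^{1/6}\log n)$. The network $f$ is robust at a radius that is larger by a factor $\Omega(n^{1/3}/\log n)$.

Third, universal approximation by certifiably Lipschitz networks cannot preserve polynomial size.

**Corollary 1.** *Let $\kappa\ge1$, and suppose $|h-f|\le R_0/2$ on $Q$.*

- *If $h/\kappa$ is a spectrally normalized network as in Section 4.1, with $s$ hidden neurons and any depth, then*
$$\log (s+1)\ge \frac{cn}{\kappa^3\log^2n}-C\log n .$$
- *If $h/\kappa$ has a level-$\ell$ SoS proof of being 1-Lipschitz, with $s$ as in Section 4.1, then the same bound holds for $\ell\log(s+1)$.*

In particular, for constant $\kappa$, every replacement of polynomial size needs SoS level $\Omega(n/\log^3n)$.

## 7 Conclusions

We have shown that a small robust network need not have any small replacement with a semidefinite certificate. The bound is unconditional and nearly exponential. It remains superpolynomial under a polynomial loss in the radius and at accuracy barely above chance.

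The result has two limits. We do not know whether the threshold $n^{1/6}$ can be lowered to a polylogarithm. Also, Definition 1 does not automatically cover branch-and-bound, repeated input-dependent tightening of neuron bounds, pointwise bounds on gradients, or randomized smoothing. Our theorem applies to these methods only when their proofs can be put in the form of Eq. (1).

## Appendix A. Proof of Theorem 1

### A.1 Proof Sketch

Let $S=F^{1/2}$ pointwise, and let $T$ be a small amount of noise. Then $TF=(TS)^2+F'$, where $F'$ is a conditional variance and is therefore PSD. The first term is the square of a smoothed function. The next lemma shows that $F'$ is smaller than $F$ by a constant factor, so the step can be repeated on $F'$.

**Lemma 1.** *A finitely supported random PSD matrix $S$ satisfies*
$$\big\|\mathbb ES^2-(\mathbb ES)^2\big\|_F^2\le\tfrac12\,\mathbb E\|S^2\|_F^2 .$$

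To get a nearly exponential rate, we also use the later noise to lower the degree of squares that have already been extracted. For $q\in(0,1)$, let
$$\pi_q(\beta\mid\alpha)=\mathbf 1[\beta\subseteq\alpha]\,q^{|\beta|}(1-q)^{|\alpha|-|\beta|}.$$
This is the law of a random subset that keeps each element of $\alpha$ with probability $q$. Let $L^q_\beta$ be the operator that multiplies $\hat S(\alpha)$ by $\sqrt{\pi_q(\beta\mid\alpha)}$. Note that $L^q_\emptyset=T_{\sqrt{1-q}}$.

**Lemma 2.** *Every matrix-valued $S$ satisfies*
$$T_{\sqrt{1-q}}(S^*S)=\sum_{\beta\subseteq[n]}(L^q_\beta S)^*(L^q_\beta S).$$

Approximating a square in $\|\cdot\|_2$ requires approximating its factor in $\|\cdot\|_4$. The next lemma is a matrix-valued, dual form of the heat-smoothing estimates of Mendel and Naor [24] and of Eskenazis and Ivanisvili [25]. We use their complex-analytic method.

**Lemma 3.** *Let $\varrho\in(0,1)$ and $0<\theta\le\big(\frac{1-\varrho}{1+\varrho}\big)^{3/2}$. For every matrix-valued $S$, there is a $P$ of degree at most $d/2$ with*
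$$\|T_\varrho S-P\|_4\le\theta^{-1}e^{-\theta d}\,\|S\|_4 .$$

These three lemmas give the following decomposition.

**Lemma 4.** *Let $K=2^m$ for an integer $m\ge0$. Put $T=T_{e^{-t/(2K)}}$ and $\theta=(t/17)^{3/2}$. If $F$ is PSD-valued and $\|F\|_2=1$, then*
$$T^KF=G+\sum_{i=0}^mT^{K-2^i}F_i,\tag{3}$$
*where $G$ and all $F_i$ are PSD-valued and:*

- *$\|F_i\|_2\le\gamma_i$, where $\gamma_0=2^{-1/2}$ and $\gamma_i=e^{-2\cdot2^i}$ for $i\ge1$;*
- *$\mathrm{dist}(G,\Sigma_d)\le\eta$, where $\eta=3\cdot2^{4Km^2}\theta^{-1}e^{-\theta d}$.*

We now deduce Theorem 1. Let $e_J$ be the supremum of $\mathrm{dist}(T^JF,\Sigma_d)$ over PSD-valued $F$ with $\|F\|_2=1$. Since $0\in\Sigma_d$, we have $e_J\le1$. For $J\ge K$, apply $T^{J-K}$ to Eq. (3). Since $\Sigma_d$ is a convex cone preserved by the contraction $T$,
$$e_J\le\eta+\sum_{i=0}^m\gamma_i\,e_{J-2^i}.$$
Moreover,
$$\sum_i\gamma_i\,1.1^{2^i}\le\frac{1.1}{\sqrt2}+\sum_{a\ge2}(1.1\,e^{-2})^a<0.9 .$$
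The inequality $e_J\le10\eta+1.1^{K-J}$ is trivial for $J\le K$. For larger $J$ it follows from the last two displays by induction. Since $T^{2K}=T_{e^{-t}}$, the relative error in Theorem 1 is at most $10\eta+1.1^{-K}$.

Choose the largest $m\ge0$ with $8\cdot2^mm^2\le\theta d$. Then $\eta\le3\theta^{-1}e^{-\theta d/2}$ and $m\le\log_2d$. By maximality,
$$K>\frac{\theta d}{16(m+1)^2}\ge\frac{\theta d}{16\log_2^2(2d)} .$$
These bounds prove Theorem 1. ∎

### A.2 Proof of Lemma 1

We first recall a Powers–Størmer-type inequality [26]. For PSD matrices $S$ and $B$,
$$\mathrm{tr}\,(S-B)^4\le\|S^2-B^2\|_F^2.\tag{4}$$
To see this, let $\{v_i\}$ be an orthonormal eigenbasis of $S-B$, with eigenvalues $\mu_i$. Then $v_i^*(S^2-B^2)v_i=\mu_i\,v_i^*(S+B)v_i$, and $v_i^*(S+B)v_i\ge|\mu_i|$. Summing the squares of these diagonal entries gives Eq. (4).

Let $M=\mathbb ES^2$, $V=M-(\mathbb ES)^2$ and $B=M^{1/2}$. Since $0\preceq V\preceq M$, we have $\|V\|_F^2\le\|M\|_F^2$.

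Also $\mathbb E(S-B)^2=V+(\mathbb ES-B)^2\succeq V$. By Jensen's inequality and Eq. (4),
$$\|V\|_F^2\le\mathbb E\,\mathrm{tr}\,(S-B)^4\le\mathbb E\|S^2-M\|_F^2=\mathbb E\|S^2\|_F^2-\|M\|_F^2 .$$
Adding the two bounds proves the lemma. ∎

### A.3 Proof of Lemma 2

By the binomial theorem over $\beta\subseteq\alpha\cap\alpha'$,
$$\sum_\beta\sqrt{\pi_q(\beta\mid\alpha)\,\pi_q(\beta\mid\alpha')}=(1-q)^{|\alpha\triangle\alpha'|/2}.$$
So both sides of the lemma equal
$$\sum_{\alpha,\alpha'}(1-q)^{|\alpha\triangle\alpha'|/2}\,\hat S(\alpha)^*\hat S(\alpha')\,\chi_{\alpha\triangle\alpha'}.\qquad∎$$

### A.4 Proof of Lemma 3

We first show that $T_z$ contracts $\|\cdot\|_4$ whenever
$$|1-z^2|\le2(1-|z|^2).\tag{5}$$
For matrices $a,b$ of the same shape, let $E(z)$ be the average of $\|a\pm zb\|_4^4$ over the two signs. Expanding gives
$$E(z)=\|a\|_4^4+|z|^4\|b\|_4^4+2|z|^2\big(\|a^*b\|_F^2+\|ba^*\|_F^2\big)+2\,\mathrm{Re}(z^2g),$$
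where $g=\mathrm{tr}\,(a^*b)^2=\mathrm{tr}\,(ba^*)^2$. Both squared Frobenius norms are at least $|g|$, and Eq. (5) implies $|z|\le1$. Hence
$$E(1)-E(z)\ge4(1-|z|^2)|g|-2|1-z^2||g|\ge0.$$
This is the claim for one coordinate. Applying it to each coordinate in turn proves it for $T_z$.

For $|\zeta|<1$, define
$$\omega(\zeta)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{2/3},\qquad z(\zeta)=\frac{1-\omega(\zeta)}{1+\omega(\zeta)} .$$
We have $|\arg\omega|<\pi/3$ and $(1-|z|^2)/|1-z^2|=\mathrm{Re}\,\omega/|\omega|$. So $z(\zeta)$ satisfies Eq. (5).

Expand $T_{z(\zeta)}S=\sum_{i\ge0}\zeta^iP_i$. By Cauchy's estimate, $\|P_i\|_4\le\|S\|_4$. Since $z(0)=0$, the function $z(\zeta)^{|\alpha|}$ vanishes to order at least $|\alpha|$ at the origin. Therefore $\deg P_i\le i$.

Let $\theta_0=\big(\frac{1-\varrho}{1+\varrho}\big)^{3/2}$ and $\zeta=\frac{1-\theta_0}{1+\theta_0}$, so that $z(\zeta)=\varrho$. Then $\zeta\le e^{-2\theta}$ and $1-\zeta\ge\theta$. The polynomial $P=\sum_{i\le d/2}\zeta^iP_i$ satisfies
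$$\|T_\varrho S-P\|_4\le\frac{\zeta^{d/2}}{1-\zeta}\|S\|_4\le\theta^{-1}e^{-\theta d}\|S\|_4.\qquad∎$$

### A.5 Proof of Lemma 4

Let $S=F^{1/2}$, so that $\|S\|_4=1$. Let $q=1-e^{-t/K}$, so that $T=T_{\sqrt{1-q}}$. For a sequence of sets $\mathbf b=(\beta_1,\dots,\beta_a)$, write
$$L^q_{\mathbf b}=L^q_{\beta_a}\cdots L^q_{\beta_1},\qquad N_j(\mathbf b)=|\beta_1|+\dots+|\beta_j| .$$
We say that $\mathbf b$ *passes test $i$* if $N_{2^i}(\mathbf b)\le8\cdot2^ii^2$.

Let $\mathcal B_i$ be the set of sequences of length $2^i$ that pass tests $0,\dots,i-1$ and fail test $i$. Let $\mathcal G$ be the set of sequences of length $K$ that pass tests $0,\dots,m$. Define
$$F_i=\sum_{\mathbf b\in\mathcal B_i}(L^q_{\mathbf b}S)^*(L^q_{\mathbf b}S),\qquad G=\sum_{\mathbf b\in\mathcal G}(L^q_{\mathbf b}S)^*(L^q_{\mathbf b}S).$$
By Lemma 2, $T^KF$ is the corresponding sum over all sequences of length $K$. Group the sequences by their first failed test, and sum over their continuations using Lemma 2 again. This gives Eq. (3).

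**The term $F_0$.** Test 0 fails exactly when $\beta_1\ne\emptyset$. So $F_0=T(S^2)-(TS)^2$. Apply Lemma 1 at each point and average over the cube. This gives $\|F_0\|_2^2\le\frac12$.

**The terms $F_i$ for $i\ge1$.** Fix $\alpha$, and draw $\beta_1,\dots,\beta_{2^i}$ independently from $\pi_q(\cdot\mid\alpha)$. We claim that
$$\Pr[\mathbf b\in\mathcal B_i]\le e^{-4\cdot2^i}.\tag{6}$$
Condition on $N_{2^i}=N$, where $N>8\cdot2^ii^2$. The selected pairs form a uniformly random $N$-element subset of $\alpha\times[2^i]$. Hence $N_{2^{i-1}}$ is hypergeometric with mean $N/2$. Passing test $i-1$ requires
$$N_{2^{i-1}}\le\frac N2\Big(1-\frac1i\Big)^2\le\frac N2-\frac N{2i}.$$
By Hoeffding's inequality for sampling without replacement [27], a deviation of $s$ below the mean has probability at most $e^{-2s^2/N}$. Here this is $e^{-N/(2i^2)}\le e^{-4\cdot 2^i}$, which proves Eq. (6).

Let $\Phi_i$ be the linear map that sends a matrix-valued function $Y$ to the vertical stack $(L^q_{\mathbf b}Y)_{\mathbf b\in\mathcal B_i}$. By Parseval's identity and Eq. (6),
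$$\|\Phi_i\|_{2\to2}\le e^{-2\cdot2^i}.$$
By Lemma 2, $(\Phi_iY)^*(\Phi_iY)\preceq T^{2^i}(Y^*Y)$, so $\|\Phi_i\|_{\infty\to\infty}\le1$.

The Riesz–Thorin theorem for Schatten norms [28] states that $\|\Phi\|_{4\to4}^2\le\|\Phi\|_{2\to2}\|\Phi\|_{\infty\to\infty}$ for every complex linear map $\Phi$ between such spaces. Therefore
$$\|F_i\|_2=\|\Phi_iS\|_4^2\le e^{-2\cdot2^i}.$$

**The term $G$.** Put $q'=q/(2-q)$. Direct substitution gives
$$\pi_q(\beta\mid\alpha)=2^{|\beta|}(1-q/2)^{|\alpha|}\,\pi_{q'}(\beta\mid\alpha).$$
So every sequence of length $K$ satisfies
$$L^q_{\mathbf b}=2^{N_K(\mathbf b)/2}L^{q'}_{\mathbf b}T_\varrho,\qquad\varrho=(1-q/2)^{K/2}.$$
Let $\Psi Y$ be the stack $\big(2^{N_K(\mathbf b)/2}L^{q'}_{\mathbf b}Y\big)_{\mathbf b\in\mathcal G}$. Then $G=Z^*Z$ for $Z=\Psi T_\varrho S$. Since $G\preceq T^KF$, we have $\|Z\|_4\le1$.

The map $\Psi$ does not increase degrees. Since $N_K\le8Km^2$ on $\mathcal G$, Lemma 2 gives
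$$(\Psi Y)^*(\Psi Y)\preceq2^{8Km^2}\,T_{\sqrt{1-q'}}^{K}(Y^*Y).$$
Hence $\|\Psi\|_{4\to4}\le2^{4Km^2}$.

Since $q\ge t/(2K)$, we have $\varrho\le e^{-t/8}$, and so $\frac{1-\varrho}{1+\varrho}\ge\tanh(t/16)\ge t/17$. Take $P$ from Lemma 3 and set $Z'=\Psi P$. Then $Z'^*Z'\in\Sigma_d$ and $\|Z-Z'\|_4\le\eta/3$. If $\eta\le3$, then
$$\|Z^*Z-Z'^*Z'\|_2\le\|Z-Z'\|_4\big(\|Z\|_4+\|Z'\|_4\big)\le\eta .$$
If $\eta>3$, the approximation $0\in\Sigma_d$ suffices. ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof Sketch

Set
$$t=\frac{R^2}{17n},\qquad\rho=e^{-2t},\qquad d=\lfloor\delta n/2\rfloor-1,\qquad\varepsilon=\varepsilon(t,d).$$
By enlarging $C$, we may assume that $n$ is large enough for $d\ge1$. For $M:\mathcal A\times Q\to\mathbb R$, define
$$M_\alpha=\mathbb E_{x\sim\mathcal A,\;y\sim Q}\big[M(x,y)\chi_\alpha(x)\chi_\alpha(y)\big],\qquad\tilde{\mathbb E}[M]=\sum_{|\alpha|\le d}\rho^{|\alpha|}M_\alpha,$$
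where $x$ and $y$ are independent and uniform. We show that, on functions of small PSD rank, $\tilde{\mathbb E}$ behaves like an expectation over pairs at distance at most $R$.

The first lemma is a standard rescaling; see [29, 17].

**Lemma 5.** *If $\mathrm{rk}(M)\le r$ and $M\le\Gamma$, then $M$ has a PSD factorization with $\|u(x)\|_F\le r$ and $\|v(y)\|_F\le\Gamma$ for all $x,y$.*

For $\nu:Q\to\mathbb R$, write $\nu_\alpha=\sum_z\nu(z)\chi_\alpha(z)$. The next lemma is where Theorem 1 is used.

**Lemma 6.** *Suppose $\mathrm{rk}(M)\le r$ and $M\le\Gamma$. Then $\sum_{|\alpha|\le d+1}|M_\alpha|\le r\Gamma$. Moreover, every $\nu\ge0$ satisfies*
$$\sum_{|\alpha|\le d}e^{-t|\alpha|}\nu_\alpha M_\alpha\ge-\varepsilon\,\nu_\emptyset\,r\Gamma .$$
*In particular, $\tilde{\mathbb E}[M]\ge-\varepsilon r\Gamma$.*

The last lemma handles the ball constraint $w(x,y)=R^2-\|x-y\|^2$.

**Lemma 7.** *Under the same assumptions,*
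$$\tilde{\mathbb E}[wM]\ge-\big(6\varepsilon+13e^{-nt/2}+2e^{-2td}\big)\,nr\Gamma .$$

We now deduce Theorem 2. Extend $M_0$ and $M_1$ by zero to $\mathcal A\times Q$. Eq. (1) becomes
$$\mathbf 1_X(x)\mathbf 1_{B_h}(y)+M_0+wM_1=0.$$
This implies $M_0\le4n\Gamma$. By Lemmas 6 and 7,
$$\tilde{\mathbb E}[\mathbf 1_X\mathbf 1_{B_h}]\le\big(10\varepsilon+13e^{-nt/2}+2e^{-2td}\big)\,nr\Gamma.\tag{7}$$

On the other hand,
$$\mathbf 1_X\mathbf 1_{B_h}=\mathbf 1_X+\mathbf 1_{B_h}-1+(1-\mathbf 1_X)(1-\mathbf 1_{B_h}).$$
On a function of $x$ alone or of $y$ alone, $\tilde{\mathbb E}$ is the ordinary mean, because both $\mathcal A$ and $Q$ are $d$-wise uniform. The last product has PSD rank at most 1 and is at most 1. Hence
$$\tilde{\mathbb E}[\mathbf 1_X\mathbf 1_{B_h}]\ge\frac{|X|}{|\mathcal A|}+\frac{|B_h|}{2^n}-1-\varepsilon.\tag{8}$$

Finally, $t^{-3/2}\le(17n)^{3/2}$ and $nt\ge td\ge t^{3/2}d\ge cR^3/\sqrt n$. Combining Eq. (7) and Eq. (8) proves Theorem 2. ∎

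### B.2 Proof of Lemma 5

Compress all the factors to the range of $\sum_xu(x)$, which does not change $M$. If this range is trivial, then $M=0$ and there is nothing to prove.

Otherwise, let $P$ maximize $\log\det$ over the convex hull of the matrices $u(x)$. The derivative at $P$ in the direction $u(x)-P$ is nonpositive, so $\mathrm{tr}(P^{-1}u(x))\le r$. Since $P$ is in the convex hull, $\mathrm{tr}(Pv(y))\le\Gamma$.

Use the factors $P^{-1/2}u(x)P^{-1/2}$ and $P^{1/2}v(y)P^{1/2}$. The Frobenius norm of a PSD matrix is at most its trace, so they satisfy the stated bounds. ∎

### B.3 Proof of Lemma 6

Take the factors from Lemma 5 and put $u_\alpha=\mathbb E_{x\sim\mathcal A}[u(x)\chi_\alpha(x)]$. Then $M_\alpha=\mathrm{tr}(u_\alpha\hat v(\alpha))$.

Since $2d+2\le\delta n$, the characters of degree at most $d+1$ are orthonormal on $\mathcal A$. Bessel's inequality gives
$$\sum_{|\alpha|\le d+1}\|u_\alpha\|_F^2\le r^2 .$$
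Also $\sum_\alpha\|\hat v(\alpha)\|_F^2\le\Gamma^2$. The first claim follows by the Cauchy–Schwarz inequality.

For the second claim, define two functions on $Q$ by
$$U=\sum_{|\alpha|\le d}u_\alpha\chi_\alpha,\qquad F(y)=\sum_z\nu(z)\,v(yz),$$
where $yz$ is the coordinatewise product. Then $\|U\|_2\le r$. The function $F$ is PSD-valued, with $\|F\|_2\le\nu_\emptyset\Gamma$ and $\hat F(\alpha)=\nu_\alpha\hat v(\alpha)$. The sum in the lemma equals $\mathbb E_Q\,\mathrm{tr}(U\,T_{e^{-t}}F)$.

Every $G\in\Sigma_d$ has degree at most $d$ and is PSD at every point. Therefore
$$\mathbb E_Q\,\mathrm{tr}(UG)=\sum_{|\alpha|\le d}\mathrm{tr}\big(u_\alpha\hat G(\alpha)\big)=\mathbb E_{x\sim\mathcal A}\,\mathrm{tr}\big(u(x)G(x)\big)\ge0 .$$
So the sum is at least $-\|U\|_2\,\mathrm{dist}(T_{e^{-t}}F,\Sigma_d)$. By Theorem 1, this is at least $-\varepsilon\nu_\emptyset r\Gamma$.

For the last claim, let $\nu$ be the law of independent signs with mean $e^{-t}$. ∎

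### B.4 Proof of Lemma 7

We have $w=R^2-2n+2\sum_ix_iy_i$. Let $k_j=\rho^j$ for $0\le j\le d$, and $k_j=0$ otherwise. For $|\alpha|=j$, the coefficient of $M_\alpha$ in $\tilde{\mathbb E}[wM]$ is
$$(R^2-2n)k_j+2(n-j)k_{j+1}+2jk_{j-1}.$$
Put $a=R^2-2n(1-\rho)$ and $b=4\sinh2t$. This coefficient equals $k_j(a+bj)$, except at $j=d$ and $j=d+1$, where it differs by at most $2n\rho^d$. By the first claim of Lemma 6,
$$\tilde{\mathbb E}[wM]\ge\sum_{|\alpha|\le d}\rho^{|\alpha|}(a+b|\alpha|)M_\alpha-2n\rho^d\,r\Gamma.\tag{9}$$

Let $p$ be the law of independent signs with mean $e^{-t}$, and let $H(z)$ count the negative signs of $z$. Its mean under $p$ satisfies $\bar H\le nt/2$. By independence,
$$\mathbb E_p\big[\chi_\alpha(z)(H(z)-\bar H)\big]=-|\alpha|\,e^{-t|\alpha|}\sinh t .$$
Define the signed measure
$$\nu(z)=p(z)\big[a-8\cosh t\,(H(z)-\bar H)\big].$$
Then $\nu_\alpha=e^{-t|\alpha|}(a+b|\alpha|)$. So the sum in Eq. (9) equals $\sum_{|\alpha|\le d}e^{-t|\alpha|}\nu_\alpha M_\alpha$.

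We have $t\le4/17$, $8\cosh t\le13$ and $13nt\le a\le17nt$. Thus the bracket lies in $[-13n,6n]$, and it is negative only if $H-\bar H>nt$. By Bernstein's inequality, this event has probability at most
$$\exp\Big(-\frac{(nt)^2}{2(nt/2+nt/3)}\Big)\le e^{-nt/2}.$$
Hence the positive part of $\nu$ has mass at most $6n$, and the negative part has mass at most $13ne^{-nt/2}$.

Apply the second claim of Lemma 6 to the positive part, and the first claim to the negative part. The sum in Eq. (9) is then at least $-(6\varepsilon+13e^{-nt/2})\,nr\Gamma$. ∎

## Appendix C. Proofs of Proposition 1 and Corollary 1

### C.1 Proof of Proposition 1

Define
$$\psi(x)=\min\Big\{\frac{\delta n}2,\ \min_{a\in\mathcal A}\|x-a\|_1\Big\},\qquad f(x)=\frac{\delta n/4-\psi(x)}{\sqrt n}.$$
Since $\|\cdot\|_1\le\sqrt n\,\|\cdot\|$, the function $f$ is 1-Lipschitz. It equals $R_0$ on $\mathcal A$. It equals $-R_0$ at every $y\in Q$ whose Hamming distance from $\mathcal A$ is at least $\delta n/4$.

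The Hamming balls of radius $\delta n$ around the points of $\mathcal A$ are disjoint. So the remaining fraction of $Q$ is at most the ratio of the volumes of Hamming balls of radii $\delta n/4$ and $\delta n$. This ratio is $e^{-\Omega(n)}$.

It remains to compute $\psi$ exactly with a small ReLU network. Replace the AND, OR and NOT gates of $\mathrm{Dec}$ by $\min$, $\max$ and negation. This gives a ReLU network $\mathrm{Dec}'$ that extends $\mathrm{Dec}$ and is 1-Lipschitz in the maximum norm.

Split $[-\frac12,\frac12]$ into $n+1$ equal intervals. Let $s_j$ equal $-1$ to the left of interval $j$, equal $+1$ to its right, and be linear on it. Put
$$b^j=(s_j(x_1),\dots,s_j(x_n)),\qquad\psi_j(x)=\|x-\mathrm{Dec}'(b^j)\|_1+n\max_i\big(1-|b^j_i|\big).$$
In the maximum norm, $b^j$ is within $\max_i(1-|b_i^j|)$ of a Boolean vector. So $\mathrm{Dec}'(b^j)$ is within the same distance of a point of $\mathcal A$. Therefore $\psi_j(x)\ge\min_{a\in\mathcal A}\|x-a\|_1$ for every $j$.

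Now suppose that a nearest point $a\in\mathcal A$ satisfies $\|x-a\|_1<\delta n/2$. Some interval $j$ has no coordinate of $x$ in its interior, and for this $j$ the vector $b^j$ is Boolean. It can differ from $a$ only where $|x_i-a_i|\ge\frac12$, which happens for fewer than $\delta n$ coordinates. So $\mathrm{Dec}'(b^j)=a$ and $\psi_j(x)=\|x-a\|_1$.

Thus $\psi=\min\{\delta n/2,\psi_1,\dots,\psi_{n+1}\}$, which is a ReLU network of polynomial size. ∎

### C.2 Proof of Corollary 1

Let $R=R_0/(2\kappa)$. If $R<2$, or if $n$ is bounded, the claimed bounds are trivial for a suitable $C$.

Otherwise, $h/\kappa\ge R$ on all of $\mathcal A$, and $B_h$ contains at least half of $Q$. By Section 4.1, there is a certificate of radius $R/2$ and weight 1 on $X=\mathcal A$. Its size is $r\le2n+6s+4$ in the first case and $r\le(s+1)^{2\ell}+4$ in the second. Theorem 2 gives
$$\frac14\le Cn^3r\exp\Big(-\frac{cn}{\kappa^3\log^2n}\Big).$$
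Taking logarithms proves both claims. ∎
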